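# Tight Examples for Random Greedy and Its Derandomization under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The swap-based Random Greedy algorithm of Buchbinder, Feldman, Naor and Schwartz maximizes a non-negative submodular function over a matroid of rank $k$ within a ratio of $\rho-o(1)$, where $\rho=(1+e^{-2})/4\approx0.2838$. Sun, Zhang, Zhang and Zhang obtained the same ratio deterministically, by updating an explicit distribution with extreme points of a linear program.

We show that neither analysis can be improved. For every $\epsilon>0$, we give instances with a cardinality constraint on which Random Greedy, with probability $1-e^{-\Omega(k)}$, stays below $\rho+\epsilon$ times the optimum for $e^{\Omega(k)}$ iterations, however it breaks ties. For the deterministic algorithm, we give instances over a laminar matroid on which some valid execution ends with its whole support below $\rho+\epsilon$ times the optimum. The second result is a worst case over the choices that the algorithm leaves open, including the extreme points.

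## 1 Introduction

Maximizing a submodular function over a matroid is a basic problem in combinatorial optimization. It includes constrained coverage and cut problems as special cases. For monotone functions, the optimal ratio $1-1/e$ is achievable [4]. Non-monotone functions are harder to handle, because one selected element may destroy the value of many others.

One of the simplest algorithms for the non-monotone case is the Random Greedy algorithm for matroids of Buchbinder et al. [3]. It repeatedly computes a base of maximum marginal value and swaps a random element of that base into its solution. After $k$ iterations its ratio is at least $\rho-o(1)$, where
$$\rho=\frac{1+e^{-2}}4 .$$
Sun et al. [14] derandomized it with no loss, using the technique of Buchbinder and Feldman [1]. They supplied a tight example for their knapsack subroutine, Twin Greedy, but none for their matroid algorithm.

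Both analyses rest on three estimates. Normalize the optimum to $1$, and let $F$ be the expected value after $tk$ iterations. Up to lower-order terms:

1. Each element is in the solution with probability at most $p(t)=(1-e^{-2t})/2$.
2. The inserted element gains at least $(1-p-F)/k$ in expectation.
3. The evicted element loses at most $F/k$ in expectation.

Integrating $F'=1-p-2F$ over $[0,1]$ gives $\rho$.

There is reason to doubt that these estimates can be tight together. The third is tight only if the function is essentially additive on the current solution. The second is tight only if the best available marginal values fall from about $1/k$ to about $\rho/k$. So almost all elements that were attractive earlier, including those passed over or evicted, must lose value, while those kept lose none. We show that this can happen for both algorithms.

### 1.1 Our Contribution

We determine the asymptotic worst-case ratio of both algorithms.

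- For Random Greedy, the ratio is $\rho$ already under a cardinality constraint (Theorem 1). The bound holds for all choices of bases and exchange maps. Running for any polynomial number of iterations, keeping the best iterate, and restarting polynomially often do not improve it.
- For the deterministic algorithm of [14], the worst-case ratio over valid executions is $\rho$ (Theorem 2), although the algorithm returns the best set in its support. This does not exclude a better ratio under a special rule for the open choices.

The second result needs its own construction, because all sets in the support share one base. Its main tool, Lemma 6, shows that extreme points can approximately realize a prescribed correlated process on a bounded part of the ground set.

| Algorithm | Known guarantee | Our upper bound | Constraint | Open choices |
|---|---|---|---|---|
| Random Greedy [3] | $\rho-o(1)$ | $\rho+\epsilon$ | Cardinality | Arbitrary |
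| Derandomization [14] | $\rho-o(1)$ | $\rho+\epsilon$ | Laminar matroid | Worst case |

### 1.2 Related Work

Better deterministic ratios are now known for matroids. Up to an additive $\epsilon$, they are $0.305$ [7], $1/e$ [2], $0.385$ [5] and $0.401$ [6]. The first of these guides Random Greedy by a local optimum. Kulik et al. [11] study a different single-swap process. Our bounds concern the two algorithms above and do not apply to these later ones.

The only earlier upper bounds that we know for these two algorithms are the general hardness results of Oveis Gharan and Vondrák [13], namely $0.478$, and of Feldman and Kuhnle [9].

Our examples use two standard gadgets. Directed cuts, in which some elements cancel the optimum, appear in the hard instances of [8], and two elements play this role in the Twin Greedy example of [14]. Elements that overlap the optimum evenly come from the classical tight examples for the greedy algorithm [12]. The probabilistic argument in Section 4 is a drift analysis in the style of Hajek [10].

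### 1.3 Organization

Section 2 states the algorithms. Section 3 describes what the two examples have in common. Sections 4 and 5 treat Random Greedy and its derandomization, respectively. Section 6 lists open questions.

## 2 Preliminaries

We write $f(u\mid S)=f(S+u)-f(S)$. A function $f:2^N\to\mathbb R_{\ge0}$ is *submodular* if $f(u\mid S)\ge f(u\mid S')$ whenever $S\subseteq S'$ and $u\notin S'$. The task is to maximize $f$ over the independent sets of a matroid of rank $k$.

As in [3, 14], we add $2k$ *dummy* elements, which do not affect $f$. A set is then independent if it has at most $k$ elements and its non-dummy part is independent. For bases $M$ and $S$, an *exchange map* is a bijection $g:M\to S$ that fixes $M\cap S$ and makes $S+u-g(u)$ independent for every $u\in M$.

**Algorithm 1 (Random Greedy [3]).** Start from a base $S_0$ of dummies. In iteration $i=1,\dots,k$:

1. Choose a base $M_i$ disjoint from $S_{i-1}$ that maximizes $\sum_{u\in M_i}f(u\mid S_{i-1})$.
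2. Choose an exchange map $g:M_i\to S_{i-1}$.
3. Draw $u\in M_i$ uniformly and set $S_i=S_{i-1}+u-g(u)$.

Return $S_k$.

**Algorithm 2 (Derandomization [14]).** Start from the point mass $\mathcal D_0$ on a base $S_0$ of dummies. In iteration $i=1,\dots,k$, with expectations over $S\sim\mathcal D_{i-1}$:

1. Choose a base $M_i$ of maximum total *weight*, where the weight of $u$ is $\mathbb E[f(u\mid S)]$.
2. Choose an exchange map $g_S:M_i\to S$ for each $S$ in the support.
3. Choose an extreme point $x$ of the polytope in which each $x(\cdot,S)$ is a probability vector on $M_i$ and
$$
\begin{aligned}
&\textstyle\sum_{u\in M_i}\mathbb E\big[(x(u,S)-\tfrac1k)\,f(u\mid S)\big]\ge0, &&\text{(P1)}\\
&\textstyle\sum_{u\in M_i}\mathbb E\big[(x(u,S)-\tfrac1k)\,f(g_S(u)\mid S-g_S(u))\big]\le0, &&\text{(P2)}\\
&\mathbb E\big[(x(u,S)-\tfrac1k)\,\mathbf 1[u\notin S]\big]\le0\quad\text{for all }u\in M_i, &&\text{(P3)}\\
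&\mathbb E\big[(x(g_S^{-1}(v),S)-\tfrac1k)\,\mathbf 1[v\in S]\big]\ge0\quad\text{for all }v. &&\text{(P4)}
\end{aligned}
$$
4. Form $\mathcal D_i$ by moving an $x(u,S)$ fraction of the mass of $S$ to $(S+u)-g_S(u)$.

Return the best set in the support of $\mathcal D_k$.

If $u\in S$, step 4 deletes $u$. The next exchange map requires a base, so we fill the vacancy with a dummy, a step left implicit in [14]. An *execution* is a run with any valid choices of bases, exchange maps, extreme points and filling dummies.

On every instance, Algorithm 1 in expectation [3] and every execution of Algorithm 2 [14, Theorem 1] obtain at least $\rho-o(1)$ times the optimum, as $k\to\infty$.

## 3 The Common Structure of the Examples

Both examples contain three disjoint sets: a feasible set $O$, a set $Z$ of *spoilers*, and a set $J$ of *decoys*. Let $y$ be a monotone submodular function on $J$ with $y(\emptyset)=0$, and write $y(S)=y(S\cap J)$. Let $b$ be a non-negative additive function supported on $J\cup Z$. Put
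$$\alpha(S)=\frac{|S\cap O|}{|O|},\qquad\zeta(S)=\frac{|S\cap Z|}{|Z|},\qquad f=\alpha(1-\zeta)+(1-\alpha)y+b.\tag{1}$$

**Lemma 1.** *The function $f$ is non-negative and submodular, and $f(O)=1$. If $S\cap O=\emptyset$, then $f(S)=y(S)+b(S)$ and*
$$f(o\mid S)=\frac{1-\zeta(S)-y(S)}{|O|}\quad\text{for all }o\in O.$$

*Proof.* Only submodularity is not immediate. The second difference of $f$ is:

- $-1/(|O||Z|)$ for an element of $O$ and a spoiler;
- $-y(v\mid S)/|O|$ for an element of $O$ and a decoy $v$;
- $1-\alpha$ times a second difference of $y$ for two decoys;
- zero for all other pairs.

None of these is positive. ∎

We will keep $O$ out of every $M_i$ by offering slightly better decoys, whose total value is capped near $\rho$. The next lemma gives a schedule for doing so. At time about $\tau/T$, the offered decoys have total marginal value about $w_\tau$, and the solution has value about $G_\tau$. Recall that $p(t)=(1-e^{-2t})/2$.

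**Lemma 2.** *For every $\epsilon\in(0,0.1)$ there are an integer $T$ and rationals*
$$0=G_0<G_1<\dots<G_{T+3}<w_{T+3}<\dots<w_1<w_0\le2$$
*such that $w_T\le\rho+2\epsilon$ and, for $1\le\tau\le T+1$,*
$$G_\tau-G_{\tau-1}=\frac{w_{\tau-1}-G_{\tau-1}}T,\tag{2}$$
$$w_{\tau+1}\ge1-p\Big(\frac{\tau-1}T\Big)-G_{\tau-1}+\frac\epsilon2.\tag{3}$$

*Proof.* Let $F(t)=(1+(2t-1)e^{-2t})/4$ and $w=1-p-F$. Then
$$F'=w-F=(1-t)e^{-2t},\qquad w'=-(2-t)e^{-2t},\qquad w(1)=F(1)=\rho.$$
For large $T$, choose rationals $w_\tau$ within $T^{-2}$ of $w(\tau/T)+\epsilon$. They are strictly decreasing.

Define all $G_\tau$ by (2). This is Euler's method for $Y'=w+\epsilon-Y$ with $Y(0)=0$, so
$$G_\tau=F(\tau/T)+\epsilon(1-e^{-\tau/T})+\mathcal O(1/T).$$
Hence $w_\tau-G_\tau=F'(\tau/T)+\epsilon e^{-\tau/T}+\mathcal O(1/T)>0$ for $\tau\le T+3$, which gives the ordering. Finally, $w_{\tau+1}\ge w((\tau-1)/T)+\epsilon-\mathcal O(1/T)$ and $G_{\tau-1}\ge F((\tau-1)/T)-\mathcal O(1/T)$ give (3). ∎

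From now on we fix $\epsilon$ and such a schedule.

## 4 A Tight Example for Random Greedy

In this section the decoys are sets and $y$ is a coverage function. There are several types of decoys, and each type consists of smaller but far more numerous sets than the previous one. Evictions leave holes in the covered region. The current type repairs these holes so thoroughly that few decoys of earlier types can still cover one.

### 4.1 The Instance

Let $L=T+1$, and let $\theta>0$ be a rational that is sufficiently small in terms of the schedule. Constants in $\mathcal O(\theta)$ depend only on the schedule. Choose a positive integer $Q$ that makes all $QG_\tau$ and all $q_\tau=Qw_\tau$ integers.

Take nested sets of *points* $\emptyset=U_0\subset U_1\subset\dots\subset U_L$, where each point has measure $1/(Qk)$. The measure of $U_\tau$ is $G_\tau$ for $\tau\le T$, and that of $U_L$ is $w_T$. The sets $U_\tau\setminus U_{\tau-1}$ are the *layers*.

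Set $\eta_1=\theta$, and do the following for $\tau=1,\dots,L$.

- Cut each layer of $U_\tau$ into blocks of $\beta_\tau=\lceil2q_\tau/\eta_\tau\rceil$ points.
- For each $q_\tau$-subset of each block, create $\lceil2\beta_\tau/\eta_\tau\rceil$ decoys of *type* $\tau$ that cover this subset.
- Let $\Delta_\tau$ be the maximum number of decoys of type at most $\tau$ that contain one point. Set $\eta_{\tau+1}=\min\{\eta_\tau,\theta/(2Q\Delta_\tau)\}$.

None of these parameters depends on $k$. We take $k$ to be a large common multiple of the $\beta_\tau$ for which $\theta k$ is an integer.

Let $|O|=k$ and $|Z|=\theta k$, and let $y(S)$ be the measure covered by $S$. Set $b=3/k$ on spoilers. For a decoy of type $\tau$, set $b=\epsilon/(Qk)$ if it lies in $U_{\tau-1}$, and $b=0$ otherwise. The objective is (1), and the constraint is $|S|\le k$.

A *hole* is an uncovered point. Let $H_\tau$ be the measure of the holes in $U_\tau$.

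**Lemma 3.**

*(a) If $j\le\tau$ and $H_j>\eta_\tau$, then at least $k$ decoys of type $\tau$ consist entirely of holes of $U_j$.*

*(b) If $H_{\tau-1}\le2\eta_\tau$, then at most $\theta k$ decoys of type less than $\tau$ contain a hole.*

*Proof.* (a) The set $U_j$ has at most $Qk$ points. Its blocks of size $\beta_\tau$ with fewer than $q_\tau$ holes therefore contain at most $q_\tau Qk/\beta_\tau\le\eta_\tau Qk/2$ holes in total. So at least $\eta_\tau Qk/(2\beta_\tau)$ blocks have $q_\tau$ or more holes. Each of them supplies at least $2\beta_\tau/\eta_\tau$ decoys.

(b) These decoys lie in $U_{\tau-1}$, so their number is at most $2\eta_\tau Qk\,\Delta_{\tau-1}\le\theta k$. ∎

### 4.2 The Analysis

Divide the run into *stages*. Stage 1 begins at $S_0$. Stage $\tau$ ends, and stage $\tau+1$ begins, as soon as $H_\tau\le\eta_\tau$. Call iteration $i$ *clean* if stage $L$ has not ended before it and $M_1,\dots,M_i$ avoid $O$.

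**Lemma 4.** *In a clean iteration $i$ of stage $\tau$, the base $M_i$ consists of all spoilers outside $S_{i-1}$ and of decoys of type at most $\tau$, each containing at least $q_\tau$ holes. If $H_{\tau-1}>\eta_\tau$, all these decoys lie in $U_{\tau-1}$.*

*Proof.* Spoilers have strictly the largest marginal value. By Lemma 3(a) with $j=\tau$, every element of $M_i$ has marginal value at least $q_\tau/(Qk)$. The bonus of a decoy is less than the measure of a point, so the first claim follows.

If $H_{\tau-1}>\eta_\tau$, then Lemma 3(a) with $j=\tau-1$ raises the threshold to $(q_\tau+\epsilon)/(Qk)$. This excludes the decoys of type $\tau$ outside $U_{\tau-1}$. ∎

Let $W$ be the sum of the measures of the decoys in the solution. Call a decoy in the solution *stale* if it was last inserted in a stage larger than its type, and let $Vk$ be the number of stale decoys. During clean iterations the other decoys are pairwise disjoint, by Lemma 4. Thus
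$$y\le W\le y+2V.\tag{4}$$

We track $\zeta,W,V,H_1,\dots,H_L$. The *drift* of a quantity is its expected change in one iteration, given the past and the choices of $M_i$ and $g$. Let $\xi=\eta_L/2$.

**Lemma 5.** *There is a constant $c>0$ such that, for large $k$, the following hold with probability at least $1-e^{-ck}$ for every tracked quantity $X$ during the first $e^{ck}$ iterations.*

*(a) Over any interval of at most $k$ iterations, the change of $X$ is within $\xi$ of the sum of its drifts.*

*(b) Suppose that on some interval, of any length, the drift is at most $-\xi/k$ whenever $X>a$. Then $X\le\max\{a,X_{\mathrm{start}}\}+2\xi$ throughout the interval. The same statement holds for $-X$.*

*Proof.* Each quantity changes by $\mathcal O(1/k)$ per iteration. Azuma's inequality and a union bound over the intervals give (a).

For (b), consider an excursion above $a$. It starts at a value of at most $\max\{a,X_{\mathrm{start}}\}+\xi$. By (a), $X$ does not increase over a full block of $k$ iterations of the excursion, and it increases by at most $\xi$ over a shorter block. ∎

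**Theorem 1.** *For every $\epsilon\in(0,0.1)$ there is a constant $c>0$ such that, for infinitely many $k$, some non-negative submodular function on $\mathcal O_\epsilon(k)$ elements has the following property under the constraint $|S|\le k$. However Algorithm 1 chooses its bases and exchange maps, with probability at least $1-e^{-ck}$ each of its first $e^{ck}$ iterates has value at most $\rho+4\epsilon$ times the optimum.*

*Proof.* Assume the event of Lemma 5. We derive estimates that hold while the iterations are clean, and then show that the next iteration is clean too. Note that the evicted element is uniform in the solution, since $g$ is a bijection.

**Spoilers.** The drift of $\zeta$ is $(1-2\zeta)/k$. Lemma 5(a) and Gronwall's inequality give $\zeta(S_i)\ge p(i/k)-\mathcal O(\theta)$ for $i\le k$. The drift exceeds $e^{-2}/k$ whenever $\zeta<p(1)$, so Lemma 5(b) extends this to
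$$\zeta(S_i)\ge p(\min\{i/k,1\})-\mathcal O(\theta).\tag{5}$$

**Old holes.** Suppose that $H_{\tau-1}>\eta_\tau$ in stage $\tau$. By Lemma 4, with probability at least $1-\theta$ the insertion covers holes of $U_{\tau-1}$ of measure at least $w_\tau/k$. An eviction uncovers only points that were covered exactly once. So the drift of $H_{\tau-1}$ is at most
$$\frac{G_{\tau-1}-(1-\theta)w_\tau}{k}\le-\frac{w_{T+3}-G_{T+3}}{2k}.$$

The stage begins with $H_{\tau-1}\le\theta$. By Lemma 5, $H_{\tau-1}\le2\theta$ throughout the stage, and $H_{\tau-1}\le2\eta_\tau$ after an initial *transition* of $\mathcal O(\theta)k$ iterations. In particular,
$$y\ge G_{\tau-1}-2\theta\quad\text{throughout stage }\tau.\tag{6}$$

**Overlaps.** After the transition, Lemmas 3(b) and 4 show that a stale decoy is inserted with probability at most $\theta$. The drifts of $V$ and $W$ are then at most
$$\frac{\theta-V}{k}\qquad\text{and}\qquad\frac{w_\tau+2\theta-W}{k},\tag{7}$$
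respectively. Each of the at most $L$ transitions changes $V$ and $W$ by $\mathcal O(\theta)$. Hence $V=\mathcal O(\theta)$ at all times by Lemma 5(b), and $W\le y+\mathcal O(\theta)$ by (4).

**Lengths of the stages.** When stage $\tau$ begins, all decoys in the solution lie in $U_{\tau-1}$, so $W\le G_{\tau-1}+\mathcal O(\theta)$. For $\tau\le T$, the stage can end only when $W\ge G_\tau-\theta$. By (4), (6) and (7), the drift of $W$ after the transition is at most $(w_\tau-G_{\tau-1}+\mathcal O(\theta))/k$. By (2) and Lemma 5(a), the stage therefore lasts at least $(1/T-\mathcal O(\theta))k$ iterations.

In stage $L$, (7) and Lemma 5(b) give $y\le W\le w_L+\mathcal O(\theta)<w_T-\theta$. So this stage does not end.

**The next iteration is clean.** Suppose that the current solution is in stage $\tau$. Then at least $((\tau-1)/T-\mathcal O(\theta))k$ iterations have passed. By (5), (6) and (3), every $o\in O$ satisfies
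$$k\,f(o\mid S)\le1-p\Big(\frac{\tau-1}T\Big)-G_{\tau-1}+\mathcal O(\theta)<w_\tau .$$
By Lemma 3(a), at least $k$ decoys have marginal value at least $w_\tau/k$. Hence the next base avoids $O$.

By induction, no iterate meets $O$. Every iterate thus has value at most $w_T+\epsilon+3\theta\le\rho+4\epsilon$, whereas $f(O)=1$. ∎

## 5 A Tight Example for the Derandomization

Algorithm 2 offers the same base to every set in its support, so the offer cannot be fitted to the holes of one solution. We instead use the freedom left by (P1)–(P4). Nearly all evictions are directed to a small part of the distribution, which is emptied and then refilled with the decoys currently offered. The other sets remain almost saturated, which holds down the marginal values of the earlier, larger decoys.

### 5.1 The Instance

Cho	ose an integer $m\ge2/\epsilon$ such that all numbers $mG_\sigma/w_s$ are integers, and let $a_s=w_s/m$. We use further constants $\kappa,\delta,1/n_0$ and $\xi$. Each is sufficiently small in terms of the schedule, $m$ and the preceding constants. The rank $k$ is chosen last.

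Let $|O|=m$ and $Z=\{z\}$. For $s=1,\dots,T+2$, let $J_s$ consist of $n_0$ decoys of *type* $s$ and *size* $a_s$, and let $J=\bigcup_sJ_s$. Write $a(A)$ for the total size of $A\subseteq J$, and $a_{\le\tau}(A)$ for the part contributed by types at most $\tau$.

With capacities $C_\tau=G_\tau+a_{\tau+1}$, define
$$y_0=0,\qquad y_\tau(A)=\min\{C_\tau,\ y_{\tau-1}(A)+a_\tau|A\cap J_\tau|\},\qquad y=y_{T+2}.$$
Sums and truncations of monotone submodular functions are monotone submodular, so $y$ is as well. Unrolling the recursion gives
$$y(A)=a(A)-\max_\tau\big(a_{\le\tau}(A)-C_\tau\big)^+.\tag{8}$$
Call $A$ *additive* if $y(A)=a(A)$. Subsets of additive sets are additive.

Let $\kappa_s=\kappa(2-s/(T+3))\in[\kappa,2\kappa]$. A decoy of type $s$ has bonus $b_s$, where
$$b_1=\kappa/m,\qquad b_{s+1}=b_s+\kappa_s(a_s-a_{s+1}).$$
Thus $b_s\le5\kappa/m$. Set $b(z)=0$.

Finally, add disjoint sets $P_1,\dots,P_k$, each with $k-m-1$ *padding* elements that do not affect the objective (1). The matroid is the laminar matroid
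$$\{S:\ |S|\le k,\ |S\cap(O\cup J)|\le m\}.$$

### 5.2 Realizing a Process by Extreme Points

A *configuration* is a set $A\subseteq J$ with $|A|\le m$. Let $\nu$ be a distribution on configurations, let $B\subseteq J$ have $m$ elements, and fix a constant $\Lambda\ge1$.

A *tilt* for $(\nu,B)$ is a function $h(A,v)\in[-1,\Lambda]$ that vanishes for $v\notin A\cup B$ and satisfies the following conditions.

- **(T1)** $h(A,\cdot)=0$ unless $A$ is additive and $|A|<m$.
- **(T2)** If $v\notin A$ and $h(A,v)>0$, then $A+v$ is additive.
- **(T3)** $\mathbb E_\nu[h(A,v)\mathbf 1[v\in A]]=\mathbb E_\nu[h(A,v)\mathbf 1[v\notin A]]=0$ for every $v$.

A tilt defines a Markov kernel with the following mutually exclusive moves.

- If $|A|<m$, each $v\in A$ is deleted, and each $v\in B\setminus A$ is inserted, with probability $(1+h(A,v))/k$. We call $1+h$ the *rate*.
- If $|A|=m$, each $v\in A\cap B$ is deleted with probability $1/k$. Each $v\in B\setminus A$ replaces, with probability $1/k$, its partner under a fixed bijection $B\setminus A\to A\setminus B$.

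A *strategy* starts from the point mass $\nu_0$ on $\emptyset$. In iteration $i$ it receives a set $B_i$ and chooses a tilt for $(\nu_{i-1},B_i)$. The kernel $K_i$ of this tilt produces $\nu_i$.

**Lemma 6.** *For all large $k$ and every strategy, Algorithm 2 has an execution with the following property. Write $B_i=M_i\cap(O\cup J)$.*

*(a) If $B_1,\dots,B_{i-1}\subseteq J$, then $B_i$ consists of $m$ elements of largest weight in $O\cup J$.*

*(b) If also $B_i\subseteq J$, then $\Pr_{\mathcal D_i}[z\in S]\ge p(i/k)$, and the law of $S\cap J$ under $\mathcal D_i$ is within $\ell_1$-distance $\xi$ of $\nu_i$.*

*Proof.* While no supported set meets $O$, decoys have non-negative weights and all elements outside $O\cup J$ have weight zero. So we may choose $B_i$ as in (a) and take $M_i=B_i\cup\{z\}\cup P_i$. If $B_i$ meets $O$, we continue arbitrarily. We always fill vacancies with dummies outside $S_0$.

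**Reserved dummies.** Let $r=\lceil2m\Lambda\rceil$ and $R=m+r$, and let $\ell$ be a large constant. Split the iterations into $\ell$ windows of nearly equal length. For each window, reserve $\ell$ blocks of $R$ dummies of $S_0$, all blocks being disjoint. The *group* of a set $S$ is the first block of the current window that is contained in $S$, if there is one.

**Correcting the tilt.** Fix an iteration. Let $h$ be the strategy's tilt, and write $B=B_i$ and $A=S\cap J$. Put $h'(S,\cdot)=0$ if $S$ has no group.

For each group and each decoy $v$, treat separately the sets of that group that contain $v$ and those that do not. On each of these two families, obtain $h'(S,v)$ from $h(A,v)$ by scaling down either the positive or the negative values, until the $\mathcal D_{i-1}$-weighted sum is zero. The weighted $\ell_1$-change equals the absolute value of the original sum.

**A feasible point.** In $P_i$, choose a set $C$ of $r$ elements and further distinct elements $u_v$ for $v\in J\setminus B$. Call the other elements of $P_i$ *plain*. Set
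$$
k\,\bar x(u,S)=\begin{cases}
1+h'(S,u),&u\in B,\\
1+h'(S,v),&u=u_v,\\
1-\frac1r\sum_v h'(S,v),&u\in C,\\
1,&\text{otherwise.}
\end{cases}
$$
Each $\bar x(\cdot,S)$ is a probability vector. Let $g_S$ fix $M_i\cap S$, and complete it as follows.

- If $|A|=m$, map $B\setminus A$ to $A\setminus B$ by the fixed bijection.
- If $|A|<m$, map $u_v$ to $v$ for $v\in A\setminus B$. If in addition $S$ has a group, map $(B\setminus A)\cup C$ into that block. For this we use one bijection from $B\cup C$ to the block, common to the whole group.
- Give all remaining reserved dummies in $S$ plain preimages, and extend the map to a bijection arbitrarily.

This is an exchange map. By the balance within each group, $\bar x$ satisfies (P3) and (P4) with equality. In particular, this holds for the dummies of the blocks.

By (T1), $h'(S,\cdot)\ne0$ implies $f(v\mid S-v)=a_s+b_s$ for each $v\in A\cap J_s$. Deleting any other element costs nothing. So (P2) holds with equality.

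For $u\in(B\cap J_s)\setminus S$ we have $f(u\mid S)\le a_s+b_s$, with equality if $h'(S,u)>0$, by (T2). Therefore
$$\mathbb E[h'(S,u)f(u\mid S)]=\mathbb E\big[h'(S,u)\,\mathbf 1[u\notin S]\,(f(u\mid S)-a_s-b_s)\big]\ge0,$$
which gives (P1).

**Choosing extreme points.** Write $\bar x$ as a convex combination of extreme points, and choose one of them at random according to the coefficients. Every point chosen in this way satisfies (P3) and (P4) with equality. Consequently,
$$\Pr_{\mathcal D_i}[z\in S]=\frac{1-(1-2/k)^i}2\ge p(i/k).$$

For a window $j$, let $\mu_i^j$ be the joint law under $\mathcal D_i$ of $S\cap J$ and the reserved dummies of window $j$ in $S$. This vector has dimension independent of $k$. By (P3) and (P4), it changes by $\mathcal O(1/k)$ in each iteration. Apply Azuma's inequality to the martingales
$$E_i^j=\sum_{i'\le i}\big(\mu_{i'}^j-\mathbb E[\mu_{i'}^j\mid\text{earlier choices}]\big),$$
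stopped if a base meets $O$. It gives an execution with $\|E_i^j\|_1\le k^{-1/3}$ for all $i$ and $j$. Fix this execution.

**The error.** Let $\Pi$ be the kernel on the reserved dummies of one window that deletes each present dummy with probability $1/k$, the deletions being mutually exclusive. Let $\pi_i$ be the law after $i$ steps. As $k\to\infty$, the dummies survive independently with probability at least $1/e$. So under $\pi_i$, no block is intact with probability at most $(1-e^{-R})^\ell+o(1)$.

Let $e_i$ be the maximum of $\|\mu_i^j-\nu_i\otimes\pi_i\|_1$ over the windows $j$ that do not end before iteration $i$. Below, $c$ denotes constants that depend only on $m$ and $\Lambda$.

Under $\nu_{i-1}\otimes\pi_{i-1}$, all the sums that we corrected vanish by (T3). Hence
$$\mathbb E\sum_v|h'-h|\le c\big(e_{i-1}+(1-e^{-R})^\ell+o(1)\big).$$

Before window $j$, its dummies have plain preimages. So the conditional mean of $\mu_i^j$ differs from $\mu_{i-1}^j(K_i\otimes\Pi)$ by at most
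$$\frac2k\,\mathbb E\sum_v|h'-h|+\mathcal O(k^{-2}).$$
During window $j$ there is an additional difference of at most $c/k$, caused by the moves that involve $B\cup C$ or the group's block.

Markov kernels do not increase $\ell_1$-norms, and $\|E_{i-1}^j(K_i\otimes\Pi)-E_{i-1}^j\|_1=\mathcal O(k^{-4/3})$. Summing the errors in $\mu_i^j-\nu_i\otimes\pi_i-E_i^j$ therefore yields
$$e_i\le\frac ck\sum_{i'<i}e_{i'}+c(1-e^{-R})^\ell+\frac c\ell+o(1).$$
By Gronwall's inequality, $e_i\le\xi$ once $\ell$, and then $k$, are large enough. ∎

### 5.3 The Strategy

In the rest of this section, constants in $\mathcal O(\cdot)$ depend only on the schedule and $m$.

A configuration has *level* $\sigma\ge0$ if it uses only types at most $\sigma$, has total size $G_\sigma$, and satisfies $a_{\le\tau}\le G_\tau$ for all $\tau$. Such a configuration is additive and has at most $G_\sigma/a_\sigma<m$ elements. For $s>\sigma$, adding $(G_s-G_\sigma)/a_s$ decoys of type $s$ raises its level to $s$. This number is an integer between $1$ and $m-1$.

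**Lemma 7.** *If $A$ has level $\sigma$ and $u\in J_s\setminus A$, then $y(u\mid A)=a_{\max\{s,\sigma+1\}}$.*

*Proof.* By (8), the marginal value is the minimum of $a_s$ and the numbers $C_\tau-a_{\le\tau}(A)$ for $\tau\ge s$. If $s>\sigma$, these numbers are at least $G_s-G_\sigma\ge a_s$.

Suppose that $s\le\sigma$. The number for $\tau=\sigma$ equals $a_{\sigma+1}$. Those for $\tau<\sigma$ are at least $a_{\tau+1}\ge a_{\sigma+1}$, and those for $\tau>\sigma$ are at least $G_{\sigma+1}-G_\sigma\ge a_{\sigma+1}$. ∎

We describe the strategy through a random configuration that carries a label. The labels are *resting at level $\sigma$*, *emptying*, *filling with type $s$*, and *lost*. Outcomes that are not lost are *managed*, and *mass* means probability. Initially all mass rests at level $0$.

Given $B_i$, the strategy does the following.

1. **Top up.** For each type $s$ in $B_i$, raise the mass filling with type $s$ to $\delta$. Do this by relabeling resting mass of levels below $s$, lowest levels first.
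2. **Mark.** Relabel a $1/k$ fraction of every resting outcome as emptying.
3. **Move.** Lost outcomes use rate $1$ for every decoy. Managed outcomes use the following rates.
   - For $u\in B_i\cap J_s$, consider the managed outcomes without $u$. Those filling with type $s$ get a common insertion rate and the others get rate $0$. The common rate is chosen so that the average rate is $1$.
   - For a decoy $v$, let $r_v$ and $\omega_v$ be the managed mass and the emptying mass that contain $v$. Emptying outcomes delete $v$ at rate $\min\{1/\delta,r_v/\omega_v\}$. The other managed outcomes containing $v$ get the common rate in $[0,1]$ that makes the average rate $1$.
4. **Relabel.** An emptying outcome that is empty now rests at level $0$. A filling outcome of type $s$ that has reached size $G_s$ now rests at level $s$. A resting or filling outcome that suffered a deletion is lost.

The strategy *fails* if step 1 is impossible, or if $\Pr_{\nu_{i-1}}[u\in A]>\delta/2$ for some $u\in B_i$. In that case it uses the zero tilt from then on. Otherwise all rates are at most $\Lambda=2/\delta$. The conditional mean of the rate given the configuration, minus $1$, then satisfies (T1)–(T3), and we take it as the tilt.

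Let $I_s$ be the mass resting at levels below $s$.

**Lemma 8.** *As long as the strategy has not failed, the following hold for $i\le k$.*

*(a) The mass that is not resting is $\mathcal O(\delta)$.*

*(b) Over any interval in which the sets $B_i$ contain only types at least $s$, the mass $I_s$ increases by at most $\mathcal O(\delta)$.*

*Proof.* (a) The filling mass is at most $(T+2)\delta$.

Marking adds at most $r_v/k$ to $\omega_v$. If $\omega_v\ge\delta r_v$ after marking, then step 3 removes $r_v/k$ from it. So at the end of each iteration, $\omega_v$ is at most $\delta$ times the largest value of $r_v$ so far. These largest values sum to at most the expected number of insertions, which is at most $m$. Thus $\sum_v\omega_v\le\delta m$, which also bounds the emptying mass.

In one iteration, the expected number of deletions from managed outcomes is $\sum_vr_v/k$. All but $\mathcal O(\delta)$ of the managed mass is resting, so marking adds $\sum_vr_v/k-\mathcal O(\delta)/k$ to $\sum_v\omega_v$. Over the run, all but $\delta m$ of these additions are removed by deletions from emptying outcomes. So the other managed outcomes suffer $\mathcal O(\delta)$ deletions in expectation, which bounds the lost mass.

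(b) If a top-up draws from a level at least $s$, then $I_s=0$ at that moment. It therefore suffices to consider $n$ consecutive iterations in which all top-ups draw from $I_s$.

The only inflow to $I_s$ comes from emptying outcomes, and it is at most $n/k+\mathcal O(\delta)$. Filling outcomes receive at least $nm(1-\mathcal O(\delta))/k$ insertions in expectation, and each filling takes at most $m-1$ insertions. So the top-ups remove at least
$$\frac{nm(1-\mathcal O(\delta))}{k(m-1)}-\mathcal O(\delta)\ge\frac nk-\mathcal O(\delta)$$
from $I_s$. ∎

### 5.4 The Analysis

Consider the execution that Lemma 6 gives for this strategy. Let $\varphi_s(A)$ be $b_s$ plus the marginal value under $y$ of a type-$s$ decoy outside $A$. In iteration $i$, put $\Phi_s=\mathbb E_{\mathcal D_{i-1}}[\varphi_s(S\cap J)]$.

**Lemma 9.** *Suppose that $B_1,\dots,B_{i-1}\subseteq J$ and that the strategy has not failed before iteration $i$. Then every type $s$ has at least $m$ decoys of weight at least $\Phi_s-\delta$. If $B_i$ contains a decoy $u$ of type $s$, then $\Pr_{\nu_{i-1}}[u\in A]\le\delta/2$, and at the start of the iteration*
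$$I_s\ge\kappa_s-\mathcal O(\delta)\ \text{ if }s\le T+1,\qquad I_{s-1}\le\kappa_{s-1}+\mathcal O(\delta)\ \text{ if }s\ge2.\tag{9}$$

*Proof.* The weight of $u\in J_s$ is $\Phi_s-d_u$, where $d_u=\mathbb E[\mathbf 1[u\in S]\,\varphi_s]$. Since $\varphi_s\le3/m$, we have $\sum_{u\in J_s}d_u\le3$. So the $m$ smallest of these numbers are at most $3/(n_0-m)\le\delta$. This proves the first claim.

If $u\in B_i$, then $d_u$ is among these $m$ smallest numbers. As $\varphi_s\ge b_1$, we get
$$\Pr_{\nu_{i-1}}[u\in A]\le\frac3{(n_0-m)b_1}+\xi\le\frac\delta2 .$$
Moreover, $\Phi_s\ge\Phi_{s'}-\delta$ for every $s'$, since otherwise $m$ decoys would be strictly heavier than $u$. By Lemmas 6, 7 and 8(a),
$$\Phi_j-\Phi_{j+1}=(a_j-a_{j+1})(I_j-\kappa_j)\pm\mathcal O(\delta).$$
Taking $j=s$ and $j=s-1$ gives (9). ∎

**Theorem 2.** *For every $\epsilon\in(0,0.1)$ and all large $k$, there are a laminar matroid of rank $k$ and a non-negative submodular function on $\mathcal O(k^2)$ elements with the following property. In some execution of Algorithm 2, every set in the support of every $\mathcal D_i$ has value at most $\rho+4\epsilon$ times the optimum.*

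*Proof.* We show by induction that every $B_i$ consists of decoys of type at most $T+1$ and that the strategy does not fail. The process is in *stage* $\tau$ if $\tau$ is the largest type offered so far, and it is in stage $1$ initially. In stage $\tau$, all resting mass has level at most $\tau$.

**Only two types are offered in a stage.** By the second inequality in (9), a newly offered type can exceed the highest resting level by at most one. So no stage is skipped. Also, stage $\tau\ge2$ begins with $I_{\tau-1}\le\kappa_{\tau-1}+\mathcal O(\delta)$.

By Lemma 8(b), this bound persists while only types at least $\tau-1$ are offered. While it persists, every $s\le\tau-2$ satisfies
$$I_s\le I_{\tau-1}\le\kappa_s-\frac\kappa{T+3}+\mathcal O(\delta),$$
so the first inequality in (9) excludes type $s$.

Hence only types $\tau-1$ and $\tau$ are offered in stage $\tau$, and all but $\mathcal O(\kappa)$ of the mass rests at these two levels. In particular,
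$$\mathbb E_\nu[a(A)]\ge\mathbb E_\nu[y(A)]\ge G_{\tau-1}-\mathcal O(\kappa).\tag{10}$$

**Lengths of the stages.** Stage $\tau$ begins with $\mathbb E_\nu[a(A)]\le G_{\tau-1}+\mathcal O(\delta)$. By (T3) and (10), one iteration increases this expectation by at most
$$\frac{ma_{\tau-1}-\mathbb E_\nu[a(A)]}k\le\frac{w_{\tau-1}-G_{\tau-1}+\mathcal O(\kappa)}k .$$
By (9), type $\tau+1$ can be offered only when $\mathbb E_\nu[a(A)]\ge G_\tau-\mathcal O(\kappa)$. By (2), each completed stage therefore takes at least $(1/T-\mathcal O(\kappa))k$ iterations. Since $(T+1)/T-\mathcal O(\kappa)>1$, type $T+2$ is not offered within $k$ iterations.

**The next iteration.** Suppose that the process is in stage $\tau\le T+1$ before iteration $i$. Then $(i-1)/k\ge(\tau-1)/T-\mathcal O(\kappa)$. By Lemmas 1 and 6, (10) and (3), each $o\in O$ has weight at most
$$\frac1m\Big(1-p\Big(\frac{\tau-1}T\Big)-G_{\tau-1}+\mathcal O(\kappa)\Big)\le a_{\tau+1}-\frac\epsilon{4m}.$$
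By Lemmas 7–9, at least $m$ decoys of type $\tau+1$ have weight at least $a_{\tau+1}-\mathcal O(\delta)$. Hence $B_i\subseteq J$.

For each type $s$ in $B_i$, (9) gives $I_s\ge(T+2)\delta$, so the top-ups are possible. Lemma 9 rules out the other cause of failure. This completes the induction.

Thus no supported set meets $O$. Each has value at most
$$C_{T+2}+5\kappa\le w_T+\frac2m+5\kappa\le\rho+4\epsilon,$$
whereas $O$ is independent and $f(O)=1$. ∎

## 6 Conclusion and Future Work

Together with the guarantees of [3, 14], Theorems 1 and 2 show that $(1+e^{-2})/4$ is the exact asymptotic worst-case ratio of Random Greedy for matroids and of its derandomization.

The two bounds differ in strength. No way of resolving the open choices helps Random Greedy, whereas our bad execution of the deterministic algorithm depends on those choices. It remains open whether an efficient rule for selecting the extreme points gives a better ratio. It would also be interesting to determine the exact ratio of the guided variant in [7].

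## References

[1] N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. *ACM Transactions on Algorithms*, 14(3), 2018.

[2] N. Buchbinder and M. Feldman. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. *STOC*, 2025.

[3] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.

[4] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

[5] S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. Deterministic algorithm for non-monotone submodular maximization under matroid and knapsack constraints. arXiv:2603.11996, 2026.

[6] S. Chen, K. Lin, X. Sun, and J. Zhang. A deterministic 0.401-approximation for non-monotone submodular maximization under matroid constraints. arXiv:2610.16785, 2026.

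[7] Y. Chen, A. Nath, C. Peng, and A. Kuhnle. Discretely beyond $1/e$: Guided combinatorial algorithms for submodular maximization. *NeurIPS*, 2024.

[8] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

[9] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

[10] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3), 1982.

[11] A. Kulik, T. Oliveira, R. Schwartz, and M. Singh. If it is good then drop it: A spiteful Poisson process for submodular maximization. arXiv:2608.05062, 2026.

[12] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[13] S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. *SODA*, 2011.

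[14] X. Sun, J. Zhang, S. Zhang, and Z. Zhang. Improved deterministic algorithms for non-monotone submodular maximization. arXiv:2208.14388, 2022.
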